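\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\title{SmoothStop: Sample-wise Near-optimal Smoothed Classifiers\\ for Certified Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
There are two competing ways to fit the certified radius of \emph{randomized smoothing} to each sample: calibrate the base classifier, or adapt the noise level. We determine what each can achieve, for every data distribution and in every dimension. Our benchmark is the class of all pipelines built from Gaussian-smoothed classifiers, with arbitrary networks, noise levels and decision logic. At any \emph{one} radius, adaptive noise is unnecessary: a single smoothed classifier, at a noise level that does not depend on the data, certifies every sample that the pipeline certifies, at $1-o(1)$ times the radius. Across radii, a single noise level can lose an unbounded factor. We therefore propose \emph{SmoothStop}, which lowers the noise until the classifier is confident, together with a training loss that is convex in the logits. Every near-minimizer certifies nearly \emph{half} the radius of any smoothed classifier, cascade or router, sample by sample and without knowing the competitor, outside a set whose mass scales as the square root of the competitor's error rate. Both the half and the square root are optimal. The constants are limits as the Monte Carlo budget grows, and all bounds are explicit at finite budgets.
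\end{abstract}

\section{Introduction}

\emph{Randomized smoothing} \cite{lecuyer,cohen} turns the confidence of a classifier under Gaussian noise into a certified $\ell_2$-radius. It leaves two choices open: the base classifier and the noise level. Many training methods address the first \cite{salman,macer,smoothmix,catrs}. They are compared with one another empirically, and little is known about how far any of them is from the best possible base classifier.

The two choices meet when one asks for a radius suited to each sample. \citet{smoothmix} traced small radii to over-confident predictions on nearby off-class inputs. They also proved that worst-case certificates for an input-dependent noise scale degrade with the dimension, as did \citet{sukenik}, and they put forward \emph{calibration} as the alternative. Finding optimal smoothed classifiers was left as the long-term goal. Later work made adaptive noise sound by combining several smoothed classifiers, through a cascade \cite{cascade} or a certified router \cite{dual}, and reported clear gains. Two questions remain. Can such pipelines certify anything that one well-chosen base classifier cannot? And is there a training objective that provably competes with all of them on individual samples?

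\textbf{Contribution. }
We answer both questions. Our competitors are \emph{smoothing schemes}: arbitrary decision rules applied to $M$ Gaussian-smoothed scores. The class contains the pipelines above, and it dominates every sound algorithm that only samples networks at their respective noise levels (Proposition~\ref{prop:general}). Let $n$ be the Monte Carlo budget.
\begin{itemize}
\item \emph{One radius needs only one noise level} (Theorem~\ref{thm:single}). Wherever a scheme certifies radius $r$, one ordinary smoothed classifier certifies $(1-o(1))\,r\sqrt{\log n/\log(nM)}$. This factor is optimal, and it tends to $1$ when $M=n^{o(1)}$.
\item \emph{Calibration serves all radii at once} (Theorem~\ref{thm:posterior}). SmoothStop with the Bayes posterior certifies nearly $\sqrt2-1$ times the radius of any error-free scheme on nearly every sample. No constant factor is possible with a single noise level.
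\item \emph{The optimal factor is $1/2$} (Theorem~\ref{thm:loss}). It is attained by every near-minimizer of an explicit loss, also against competitors that trade accuracy for robustness. Against smoothed classifiers, cascades and routers, the loss can be taken convex.
\end{itemize}
The matching impossibility results are in Theorem~\ref{thm:tight}. All three positive results rest on one fact (Lemma~\ref{lem:key}): the certified radius of any smoothed classifier at $x$ can be estimated from a \emph{single} noisy copy of $x$, with the same large-deviation accuracy as a linear function.

\section{Preliminaries}\label{s:prelim}

Let $(X,Y)\sim P$ be any distribution on $\R^d\times\Y$, where $\Y=\{1,\dots,C\}$. We write $\delta\sim\mathcal N(0,I)$ for independent noise, $\Phi$ for the standard normal distribution function, $t_+=\max(t,0)$, and $\bot$ for abstention. All functions are measurable. A classifier has \emph{robust radius} at least $r$ at $(x,y)$ if it equals $y$ on the open $\ell_2$-ball of radius $r$ around $x$.

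\textbf{Randomized smoothing. }
For $q:\R^d\to[0,1]$, let $S_\sigma q(x):=\E\,q(x+\sigma\delta)$. Unless $q$ is almost everywhere $0$ or almost everywhere $1$,
\begin{equation}\label{eq:lip}
x\mapsto\sigma\,\Phi^{-1}(S_\sigma q(x))\quad\text{is finite and $1$-Lipschitz}
\end{equation}
\cite{cohen}, \cite[Lemma 2]{salman}. With $n$ samples and failure probability $\alpha$, the procedure \textsc{Certify} \cite{cohen} cannot confirm a probability above $\alpha^{1/n}$. This cap is what makes the noise level matter, since with exact probabilities one could let $\sigma\to0$. We therefore fix a \emph{resolution} $\eta\in(0,0.1]$, typically $\eta=1-\alpha^{1/n}$, and set
\[
a:=\Phi^{-1}(1-\eta),\qquad\text{so that}\qquad 1\le a^2\le2\log\tfrac1{2\eta}.
\]
As $\eta\to0$, we have $a^2\sim2\log(1/\eta)$. The \emph{smoothed classifier} of $f:\R^d\to\Y$ at noise level $\sigma$ certifies, at $(x,y)$, the radius
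\begin{equation}\label{eq:cr}
\sigma\cdot\min\big\{a,\ \Phi^{-1}\big(\PP(f(x+\sigma\delta)=y)\big)\big\}_+ .
\end{equation}

\textbf{Smoothing schemes. }
A \emph{scheme} consists of $M$ components $(q_j,\sigma_j)$, with $q_j:\R^d\to[0,1]$ and $\sigma_j>0$, and a decision rule $D:\R^M\to\Y\cup\{\bot\}$. The \emph{score} $H_j(x)$ is $\sigma_j\Phi^{-1}(S_{\sigma_j}q_j(x))$ clipped to $[-a\sigma_j,a\sigma_j]$. The scheme predicts $g(x):=D(H(x))$, and its certified radius for a label $c$ is
\begin{equation}\label{eq:R}
R(x,c):=\rho_c(H(x)),\quad\text{where}\quad\rho_c(h):=\inf\{\|h-h'\|_\infty:D(h')\ne c\}.
\end{equation}
This certificate is valid by \eqref{eq:lip}. We will repeatedly use the triangle inequality $\rho_c(h)\le\rho_c(h')+\|h-h'\|_\infty$. The \emph{error rate} of the scheme is $\varepsilon:=P(g(X)\notin\{Y,\bot\})$. These conventions favor the scheme: it has exact probabilities up to the cap, and its abstentions do not count as errors.

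For $J\subseteq\{1,\dots,M\}$, define $\rho^J_c$ as in \eqref{eq:R} with $\max_{j\in J}|h_j-h_j'|$ in place of $\|h-h'\|_\infty$; an empty maximum is $0$. A scheme is \emph{standard} if it never relies on a component beyond that component's own cap. Formally, $R(x,c)\ge r$ must imply $\rho_c^J(H(x))\ge r$ for $J=\{j:a\sigma_j\ge r\}$.

A scheme is standard whenever $D$ depends only on the signs of the scores, because $(H_j-r,H_j+r)$ contains every sign once $r>a\sigma_j$. With one component for each network and output, this covers the certificate \eqref{eq:cr}, cascaded smoothing with its default threshold $1/2$ \cite{cascade}, and dual smoothing \cite{dual}.

\section{Method}

\subsection{A single noise level suffices for a single radius}

Our first result removes the decision logic and all but one noise level from an arbitrary scheme.

\begin{theorem}\label{thm:single}
Consider any scheme with $M$ components. Let $r>0$, $\xi\in(0,\eta]$, $b:=\sqrt{2\log(4M/\xi)}$ and $\tau:=r/b$. There is a base classifier $f:\R^d\to\Y$ such that, for all $(x,y)$,
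\[
R(x,y)\ge r\quad\Longrightarrow\quad\PP(f(x+\tau\delta)\ne y)\le\xi .
\]
In particular, the smoothed classifier of $f$ at noise level $\tau$ certifies $(a/b)\,r$ at all these samples.
\end{theorem}

For $\xi=\eta$, the ratio $a/b$ is $(1-o(1))\sqrt{\log(1/\eta)/\log(M/\eta)}$. At the usual setting $n=10^5$ and $\alpha=10^{-3}$, it is $0.71$ for a cascade of three ten-class models.

Thus, at any fixed radius, the proposal of \citet{smoothmix} is asymptotically right: a better base classifier does everything that these forms of adaptive noise can do. The theorem also says which noise level to use. For a target radius $r$, the level $\tau\approx r/a$, which is the smallest one able to certify that radius, is asymptotically optimal for \emph{every} data distribution.

\subsection{SmoothStop for sample-wise noise levels}

The classifier in Theorem~\ref{thm:single} depends on $r$, and this is unavoidable (Theorem~\ref{thm:tight}(b)). To serve many radii at once, we let the noisy input decide how much noise is removed. Fix levels $\tau_1>\dots>\tau_K>0$ and logit functions $F^k:\R^d\to\R^C$. Following the Brownian noise reduction of \citet{brownian}, one \emph{run} at $x$ draws
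\begin{equation}\label{eq:path}
z_K:=x+\tau_K\delta_K,\qquad z_k:=z_{k+1}+\sqrt{\tau_k^2-\tau_{k+1}^2}\;\delta_k\quad(k<K),
\end{equation}
with independent standard Gaussian vectors $\delta_k$. The run inspects $z_1,z_2,\dots$ in this order. It stops at the first $k$ at which $F^k(z_k)$ has a positive entry, and outputs the first class with the largest entry. If there is no such $k$, it outputs $\bot$.

Let $p_{k,c}(x)$ be the probability that a run stops by level $k$ with output $c$. \emph{SmoothStop} predicts $c$ if $p_{K,c}(x)>1/2$, and abstains if there is no such class.

\begin{lemma}\label{lem:cert}
If $p_{k,c}(x)>1/2$, then SmoothStop has robust radius at least $\tau_k\Phi^{-1}(p_{k,c}(x))$ at $(x,c)$. If $\eta=1-\alpha^{1/n}$, then Algorithm~\ref{alg} in Appendix~\ref{ap:alg} returns an invalid certificate with probability at most $\alpha$.
\end{lemma}

The obstruction of \cite{smoothmix,sukenik} does not apply here, because the law of the noise is the same at every input and only the stopping level varies.

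Fix a slack parameter $T\ge2$. We call $(x,y)$ \emph{resolved at level $k$} if $p_{k,y}(x)\ge1-\eta/T$. At such a sample, Algorithm~\ref{alg} returns $y$ with radius at least $a\tau_k$, with probability at least $1-(n+1)\eta/T\ge1-2\log(1/\alpha)/T$.

\textbf{Stopping with calibrated confidence. }
Let $\pi^k_c(z):=\PP(Y=c\mid X+\tau_k\delta=z)$. This is the population minimizer of cross-entropy training with Gaussian augmentation, and it involves no adversarial training.

\begin{theorem}\label{thm:posterior}
Let $\zeta:=\eta/(3KT^2)$ and $F^k_c:=\pi^k_c-(1-\zeta)$. Consider any scheme with $M$ components and error rate $0$, and let $b:=\sqrt{2\log(4M/\zeta)}$. Outside a set of $P$-mass at most $1/T$, every sample $(x,y)$ is resolved at every level $k$ with $(1+\sqrt2)\,b\tau_k\le R(x,y)$.
\end{theorem}

\subsection{Training SmoothStop to the optimal factor}

Theorem~\ref{thm:posterior} needs the exact posterior and an error-free competitor. We now remove both requirements and improve the factor. Let $\ell$ be one of the two margin losses $\ell(t)=e^{-t}$ and $\ell(t)=\min(1,e^{-t})$. For a sample $(x,y)$, define
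\[
A_k:=\E_\delta\,\ell\big(F^k_y(x+\tau_k\delta)\big),\qquad
W:=\sum_{k=1}^K\sum_{c\ne y}\E_\delta\,\ell\big(-F^k_c(x+\tau_k\delta)\big).
\]
Here $A_k$ measures a lack of confidence in the true class, and $W$ measures confidence in wrong classes. With $\zeta:=\eta/(2T^2)$, our loss is
\begin{equation}\label{eq:loss}
L(F):=\E_{(x,y)\sim P}\left[\frac1K\sum_{k=1}^K\log\Big(1+\frac{A_k}\zeta\Big)+\Lambda\log\Big(1+\frac W\zeta\Big)\right],
\end{equation}
where $\Lambda\ge1$ sets the trade-off between accuracy and robustness. For $\ell(t)=e^{-t}$, H\"older's inequality shows that $L$ is convex in $F$.

\begin{theorem}\label{thm:loss}
Suppose $L(F)\le\inf L+\Delta$, where the infimum is over all logit functions. Consider any scheme with $M$ components and error rate $\varepsilon$; if $\ell(t)=e^{-t}$, assume that it is standard. Let
\[
b:=\sqrt{2\log(10MCK^2\Lambda^2T^3/\eta)}.
\]
Then, outside a set of $P$-mass at most
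\begin{equation}\label{eq:mass}
\frac{b^2\,(\Lambda^{-1}+2K\Lambda\varepsilon)+2K\Delta}{\log T},
\end{equation}
every sample $(x,y)$ is resolved at every level $k$ with $2b\tau_k\le R(x,y)$.
\end{theorem}

The same $F$ serves against every scheme, although the exceptional set depends on the scheme.

\textbf{Overall guarantee. }
Fix $\gamma\in(0,1)$, $M$, $C$, $K$ and $\varepsilon_0\in(0,\frac1{2K}]$. Take $\tau_{k+1}=\tau_k/(1+\gamma)$, $T=\eta^{-\gamma}$ and $\Lambda=(2K\varepsilon_0)^{-1/2}$, and let $\eta\to0$ with $\Delta=o(\log(1/\eta))$. Then $b/a\to\sqrt{1+3\gamma}$. Consider a scheme as in the theorem with $\varepsilon\le\varepsilon_0$, and the samples whose radius $R(x,y)$ lies in the range $[2b\tau_K,2b\tau_1]$ covered by the levels. Apart from a set of mass $16\sqrt{2K\varepsilon_0}/\gamma+o(1)$, SmoothStop certifies at each of them a radius of at least
\[
\frac{a}{2b(1+\gamma)}\,R(x,y)\ \ge\ \Big(\frac12-2\gamma\Big)R(x,y)
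\]
once $\eta$ is small. The excess loss $\Delta$ does not have to vanish: any bounded excess suffices. The same calculation turns Theorem~\ref{thm:posterior} into the factor $\sqrt2-1-O(\gamma)$.

If the competitor has a large error rate, one can apply either theorem after relabeling the data with the competitor's predictions, which makes $\varepsilon=0$. In this sense the clean predictions of a robustly trained model already suffice to recover nearly half of its certified radii.

\textbf{Relation to SmoothMix. }
For every $x'$, a Gaussian change of measure and Jensen's inequality give
\[
\log\E\,e^{-F_y(x+\tau\delta)}\ \ge\ -\E\,F_y(x'+\tau\delta)-\frac{\|x'-x\|_2^2}{2\tau^2},
\]
and likewise with $F_c$ in place of $-F_y$. The convex loss therefore controls an unrestricted adversary with a quadratic penalty, and it penalizes off-class confidence wherever that adversary can reach. These are the two ideas behind SmoothMix \cite{smoothmix}, which motivated \eqref{eq:loss}.

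\section{Tightness of the guarantees}

We examine four features of the results in turn. All schemes in the next theorem are standard, and there are two classes. Parts (c) and (d) bound the true robust radius, so they apply to every defense.

\begin{theorem}\label{thm:tight}\leavevmode
\begin{enumerate}
\item[(a)] \textbf{Effect of $M$.} For every $M$, there are a finite dataset and an $M$-component scheme certifying radius $1$ on all of it, such that no smoothed classifier certifies more than $a/\Phi^{-1}(1-2\eta/M)$ on all of it.
\item[(b)] \textbf{Effect of a fixed noise level.} For every $B\ge2$, there are four labeled points in $\R$ and an error-free two-component scheme such that every smoothed classifier certifies, at one of the points, at most $\sqrt{3a/B}$ times the scheme's radius.
\item[(c)] \textbf{The factor $1/2$.} There are two labeled points such that every classifier has robust radius at most $1/2$ at one of them, while error-free smoothed classifiers certify radii arbitrarily close to $1$ at that point.
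\item[(d)] \textbf{Effect of $\varepsilon$.} For $B\ge1$ and $\varepsilon=1/m^2$ with an integer $m\ge2$, there is a distribution with the following property. For every classifier, some scheme with at most two components and error rate at most $\varepsilon$ certifies, on a set of mass at least $\sqrt\varepsilon/2$, a radius that is at least $1/4$ and at least $B$ times the classifier's robust radius.
\end{enumerate}
\end{theorem}

As $\eta\to0$, we have $\Phi^{-1}(1-2\eta/M)\sim\sqrt{2\log(4M/\eta)}$ uniformly in $M$. Hence (a) matches Theorem~\ref{thm:single}, including the leading constant.

\section{Discussion and conclusion}

Calibration and adaptive noise play different roles. At one radius, the base classifier accounts for asymptotically all that a scheme of moderate size can certify. Adaptive noise is needed only to serve several radii with one model, and calibrated confidence then tells how much noise each sample can bear. The price of competing with all schemes at once is a factor of exactly two.

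\textbf{Limitation. }
Our results concern population objectives over all measurable functions. We give no experiments and no bounds on network size or training cost; in particular, \eqref{eq:loss} depends on rare noise events and may be expensive to estimate. The constants converge slowly. For $n=10^5$, $\alpha=10^{-3}$, $M=30$, $C=10$, $K=20$, $T=100$ and $\Lambda=10^3$, the ratios in Theorems~\ref{thm:posterior} and~\ref{thm:loss} are about $0.2$. We do not claim that the dependence on $K$ in \eqref{eq:mass} is optimal. Finally, schemes do not cover non-Gaussian noise, certificates that use gradients or tie one network to two noise laws \cite{dsrs}, or a noise function $\sigma(x)$ with known regularity \cite{sukenik}.

\appendix

\section{Certification procedure of SmoothStop}\label{ap:alg}

\begin{algorithm}[ht]
\caption{SmoothStop certification}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Input $x$, levels $\tau_k$, logits $F^k$, budget $n$, and $a=\Phi^{-1}(\alpha^{1/n})$.
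\STATE Perform $n+1$ independent runs \eqref{eq:path} at $x$.
\IF{all runs output the same class $c$}
\STATE Let $k$ be the largest of their stopping levels, and return $(c,\,a\tau_k)$.
\ELSE
\STATE Return $\bot$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Lemma~\ref{lem:cert}}

Whether a run stops by level $k$ with output $c$ is determined by $z_1,\dots,z_k$. These points are obtained from $z_k\sim\mathcal N(x,\tau_k^2I)$ by adding independent noise whose law does not involve $x$. Hence $p_{k,c}=S_{\tau_k}q$ for some $q:\R^d\to[0,1]$. By \eqref{eq:lip}, if $\|x'-x\|_2<\tau_k\Phi^{-1}(p_{k,c}(x))$, then $p_{K,c}(x')\ge p_{k,c}(x')>1/2$. This proves the first claim.

An output $(c,a\tau_k)$ can therefore be invalid only if $p_{k,c}(x)<1-\eta$. For each class $c$, let $k_c$ be the largest such level and put $u_c:=p_{k_c,c}(x)$, with $u_c:=0$ if there is none. An invalid output with label $c$ requires all runs to stop by level $k_c$ with output $c$. Since $\sum_cu_c\le1$, the total probability is at most $\sum_cu_c^{n+1}\le(1-\eta)^n=\alpha$. \qed

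\section{Proofs of the guarantees}

\subsection{Proof of Theorem~\ref{thm:single}}

The following lemma is the main tool of the paper. We prove it in the next subsection.

\begin{lemma}\label{lem:key}
Let $H$ be the score of a component $(q,\sigma)$, and let $\tau>0$. There is a function $\hat H:\R^d\to\R$ such that, for all $x\in\R^d$ and all $b\ge\sqrt{a^2+2}$,
\begin{align}
\PP\big(|\hat H(x+\tau\delta)-H(x)|\ge b\tau\big)&\le4e^{-b^2/2},\label{eq:tail}\\
\E\exp\big(\tfrac b\tau\,|\hat H(x+\tau\delta)-H(x)|\big)&\le4e^{b^2/2}\qquad\text{if }\tau\le\sigma/2.\label{eq:mgf}
\end{align}
\end{lemma}

Every value of $b$ in our theorems satisfies $b^2\ge2\log(4/\eta)\ge a^2+2$. Applying the lemma to each component of a scheme gives a map $\hat H:\R^d\to\R^M$ with
\begin{equation}\label{eq:union}
\PP\big(\|\hat H(x+\tau\delta)-H(x)\|_\infty\ge b\tau\big)\le4Me^{-b^2/2}\qquad\text{for all $x$ and all $b\ge\sqrt{a^2+2}$}.
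\end{equation}
Define $f(z):=D(\hat H(z))$, replacing $\bot$ by an arbitrary class. Suppose $R(x,y)\ge r=b\tau$. By \eqref{eq:R}, $f(x+\tau\delta)=y$ outside the event in \eqref{eq:union}, which has probability at most $4Me^{-b^2/2}=\xi$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

If $\tau\ge\sigma$, take $\hat H=0$; then the error is at most $a\sigma<b\tau$. If $q$ is almost everywhere $0$ or almost everywhere $1$, then $H$ is constant and we take $\hat H=H$. In the remaining case, put
\[
v:=\sqrt{\sigma^2-\tau^2},\qquad U:=\sigma\Phi^{-1}(S_\sigma q),\qquad\hat U:=v\,\Phi^{-1}(S_vq).
\]
The score $H$ is $U$ clipped to $[-a\sigma,a\sigma]$. We define $\hat H$ as $\hat U$ clipped to the same interval. Replacing $q$ by $1-q$ negates all four functions, so it suffices to prove \eqref{eq:tail} and \eqref{eq:mgf} without absolute values and with $2$ in place of $4$. Fix $x$. Below, $U$ and $H$ are evaluated at $x$, while $\hat U$ and $\hat H$ are evaluated at $x+\tau\delta$.

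\textbf{Comparison with a half-space. }
We first show that, for every $\lambda>0$,
\begin{equation}\label{eq:core}
\E\big(e^{\lambda\hat U}-e^{-\lambda^2v^2}\big)_+\le e^{\lambda U+\lambda^2\tau^2/2}.
\end{equation}
We use Borell's theorem \cite{borell,mossel} in the following form. Let $\delta,\delta'$ be jointly Gaussian standard vectors whose cross-covariance is $\varrho I$, with $0<\varrho<1$. If $u,u':\R^d\to[0,1]$ have Gaussian means $\Phi(s)$ and $\Phi(s')$, then
\[
\E\,u(\delta)u'(\delta')\le\PP(\delta_1\le s,\ \delta_1'\le s'),
\]
where the subscript denotes the first coordinate. (The version for functions follows from the version for sets by adding a separate Gaussian coordinate for each function.)

Let $\delta':=(\tau\delta+v\delta'')/\sigma$, with $\delta''$ an independent standard Gaussian vector, and define
\[
Q:=\E[q(x+\sigma\delta')\mid\delta]=\Phi(\hat U/v),\qquad
Q^*:=\PP(\delta'_1\le U/\sigma\mid\delta)=\Phi\big((U-\tau\delta_1)/v\big).
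\]
For $t\in(0,1)$, choose $s\in[-\infty,\infty]$ with $\PP(Q>t)=\Phi(s)$. Borell's theorem gives
\begin{align*}
\E(Q-t)_+&=\E\big[\one\{Q>t\}\,q(x+\sigma\delta')\big]-t\Phi(s)\\
&\le\PP(\delta_1\le s,\ \delta_1'\le U/\sigma)-t\Phi(s)
=\E\big[\one\{\delta_1\le s\}(Q^*-t)\big]\le\E(Q^*-t)_+ .
\end{align*}
Now let $\kappa:=\lambda v$ and $\psi(p):=(e^{\kappa\Phi^{-1}(p)}-e^{-\kappa^2})_+$ for $p\in(0,1)$. This function vanishes for $p\le\Phi(-\kappa)$. At $p=\Phi(w)$ with $w>-\kappa$, its derivative is $\kappa\sqrt{2\pi}\,e^{\kappa w+w^2/2}$, which is positive and increasing in $w$. Hence $\psi$ is convex, and $\psi(p)=\int(p-t)_+\,d\nu(t)$ for a nonnegative measure $\nu$ on $(0,1)$. By Tonelli's theorem,
\[
\E\,\psi(Q)\le\E\,\psi(Q^*)\le\E\,e^{\lambda(U-\tau\delta_1)}=e^{\lambda U+\lambda^2\tau^2/2},
\]
which is \eqref{eq:core}.

Set $\lambda:=b/\tau$. If $U\ge a\sigma$, then $\hat H\le H$ and both one-sided bounds are trivial. Otherwise $H\ge U$ and $H\ge-a\sigma$, and the right side of \eqref{eq:core} is at most $e^{\lambda H+b^2/2}$. It remains to check that clipping makes the subtracted term in \eqref{eq:core} harmless.

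\textbf{The tail bound. }
Let $\theta:=H+b\tau$. Since $\theta>-a\sigma$, the event $\hat H\ge\theta$ implies $\hat U\ge\theta$. Using $\tau^2+v^2=\sigma^2$ and $\sigma>\tau$,
\[
\lambda\theta+\lambda^2v^2\ge\frac{b\sigma}\tau\Big(\frac{b\sigma}\tau-a\Big)\ge b(b-a)\ge\frac{b^2-a^2}2\ge1 .
\]
Therefore $e^{\lambda\theta}-e^{-\lambda^2v^2}\ge\frac12e^{\lambda\theta}=\frac12e^{\lambda H+b^2}$. Markov's inequality applied to \eqref{eq:core} gives $\PP(\hat H\ge\theta)\le2e^{-b^2/2}$.

\textbf{The moment bound. }
If $\tau\le\sigma/2$, then $\lambda v^2\ge\frac32b\sigma\ge a\sigma$. Hence
\[
e^{\lambda\hat H}\le\max\big(e^{-\lambda a\sigma},e^{\lambda\hat U}\big)\le e^{-\lambda a\sigma}+\big(e^{\lambda\hat U}-e^{-\lambda^2v^2}\big)_+ .
\]
Taking expectations and dividing by $e^{\lambda H}$ gives $\E\,e^{\lambda(\hat H-H)}\le1+e^{b^2/2}\le2e^{b^2/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:posterior}}

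A run stops by level $k$ with output $y$ whenever $F^k_y(z_k)>0$ and no wrong class has a positive logit at any level. Thus, for any logits,
\begin{equation}\label{eq:fail}
1-p_{k,y}(x)\le\PP\big(F^k_y(x+\tau_k\delta)\le0\big)+\sum_{i=1}^K\PP\big(\exists c\ne y:\ F^i_c(x+\tau_i\delta)>0\big).
\end{equation}
Fix a level and drop its index. Let $Z:=X+\tau\delta$, and write $\pi_c$ for $\pi_c(Z)$. At most one class has $\pi_c>1-\zeta$, so
\begin{equation}\label{eq:wrong}
\PP(\exists c\ne Y:\ \pi_c>1-\zeta)=\sum_c\E\big[(1-\pi_c)\one\{\pi_c>1-\zeta\}\big]\le\zeta .
\end{equation}
Take $\hat H$ from \eqref{eq:union}, and let $r:=(1+\sqrt2)b\tau$. The sets $E_c:=\{z:\rho_c(\hat H(z))>\sqrt2\,b\tau\}$ are disjoint, because $D\circ\hat H=c$ on $E_c$.

If $R(X,Y)\ge r$ and $Z\notin E_Y$, then $\|\hat H(Z)-H(X)\|_\infty\ge b\tau$. The probability of this is at most $4Me^{-b^2/2}=\zeta$. Next, the scheme is error-free, so almost surely $\rho_c(H(X))=0$ for every $c\ne Y$. Hence \eqref{eq:union}, with $\sqrt2\,b$ in place of $b$, gives $\PP(Z\in\bigcup_{c\ne Y}E_c)\le4Me^{-b^2}\le\zeta^2$. It follows that
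\[
\PP(Z\in E_Y,\ \pi_Y\le1-\zeta)=\sum_c\E\big[\pi_c\one\{Z\in E_c,\ \pi_c\le1-\zeta\}\big]
\le\sum_c\E\Big[\frac{1-\pi_c}\zeta\,\one\{Z\in E_c\}\Big]\le\zeta .
\]
Combining the two cases,
\begin{equation}\label{eq:right}
\PP(R(X,Y)\ge r,\ \pi_Y\le1-\zeta)\le2\zeta .
\end{equation}
Let $w(x,y)$ be the sum, over all levels, of the conditional probabilities of the events in \eqref{eq:wrong} and \eqref{eq:right} given $(X,Y)=(x,y)$. Then $\E\,w\le3K\zeta=\eta/T^2$. By Markov's inequality, $w\le\eta/T$ outside a set of mass $1/T$. By \eqref{eq:fail}, we have $1-p_{k,y}(x)\le w(x,y)$ whenever $(1+\sqrt2)b\tau_k\le R(x,y)$. \qed

\subsection{Proof of Theorem~\ref{thm:loss}}

The idea is to convert the competitor into logits and merge them into $F$. If $F$ lost to the competitor on many samples, the merged logits would have a much smaller loss. The conversion is given by the following lemma, proved in the next subsection.

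\begin{lemma}\label{lem:logits}
Let the scheme and $\ell$ be as in Theorem~\ref{thm:loss}. Let $\tau>0$, $b\ge\sqrt{a^2+2}$ and $\beta:=5Me^{-b^2/2}$. There is $G:\R^d\to[-b^2,b^2]^C$ such that, for all $x$ and $c$,
\[
\E\,\ell(G_c(x+\tau\delta))\le\beta\ \text{ if }R(x,c)\ge2b\tau,\qquad
\E\,\ell(-G_c(x+\tau\delta))\le\beta\ \text{ if }g(x)\ne c .
\]
\end{lemma}

For the value of $b$ in the theorem,
\begin{equation}\label{eq:beta}
e^{b^2/2}=\frac{5MCK^2\Lambda^2T}\zeta,\qquad\beta=\frac\zeta{CK^2\Lambda^2T}.
\end{equation}
Both margin losses are nonincreasing and satisfy $\one\{t\le0\}\le\ell(t)\le e^{-t}$. By \eqref{eq:fail}, $1-p_{k,y}(x)\le A_k+W$. Since $2T\zeta=\eta/T$, it suffices to bound the total mass of the sets
\[
\mathcal E_0:=\{W>T\zeta\},\qquad\mathcal E_k:=\{R(x,y)\ge2b\tau_k,\ A_k>T\zeta\}\quad(1\le k\le K).
\]

\textbf{Wrong classes. }
The constant logits $\log(\zeta/(CK\Lambda))$ have $W\le\zeta/\Lambda$ and $A_k\le CK\Lambda/\zeta$. By \eqref{eq:beta} and $T\ge2$, we have $e^{b^2}\ge100\,CK\Lambda/\zeta^2$. Hence
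\[
\inf L\le\log(1+CK\Lambda/\zeta^2)+1\le b^2-1 .
\]
All terms in \eqref{eq:loss} are nonnegative, so
\begin{equation}\label{eq:E0}
P(\mathcal E_0)\log T\le(b^2-1+\Delta)/\Lambda .
\end{equation}

\textbf{The true class. }
Let $G^k$ be given by Lemma~\ref{lem:logits} with $\tau=\tau_k$, and let $\tilde F:=\max(F,G)$ entrywise. Write $\tilde A_k,\tilde W$ and $A^G_k,W^G$ for the quantities associated with $\tilde F$ and $G$. Since $\ell$ is nonincreasing and nonnegative,
\[
\tilde A_k\le\min(A_k,A_k^G),\qquad\tilde W\le W+W^G .
\]
Thus replacing $F$ by $\tilde F$ never increases $\log(1+A_k/\zeta)$. On $\mathcal E_k$ we have $A_k^G\le\beta\le\zeta/T$, so there this term decreases by at least $\log(1+T)-\log(1+1/T)=\log T$.

The term $\log(1+W/\zeta)$ increases by at most $\log(1+W^G/\zeta)$. If $g(x)\in\{y,\bot\}$, this is at most $KC\beta/\zeta\le1/(K\Lambda^2)$. On the remaining samples, which have mass $\varepsilon$, it is at most $\log(1+KCe^{b^2}/\zeta)\le2b^2$, by \eqref{eq:beta}. Since $L(F)$ is finite and $L(F)\le L(\tilde F)+\Delta$, we obtain
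\begin{equation}\label{eq:Ek}
\frac{\log T}K\sum_{k=1}^KP(\mathcal E_k)\le\Delta+\frac1{K\Lambda}+2\Lambda b^2\varepsilon .
\end{equation}
Adding \eqref{eq:E0} to $K$ times \eqref{eq:Ek}, and using $\Delta/\Lambda\le K\Delta$, gives \eqref{eq:mass}. \qed

\subsection{Proof of Lemma~\ref{lem:logits}}

Take $\hat H$ from Lemma~\ref{lem:key}, applied to each component. If $g(x)\ne c$, then $\rho_c(H(x))=\rho^J_c(H(x))=0$ for every $J$.

First let $\ell(t)=\min(1,e^{-t})$. Set $G_c(z):=b^2$ if $\rho_c(\hat H(z))>b\tau$, and $G_c(z):=-b^2$ otherwise. Outside the event in \eqref{eq:union}, $G_c(x+\tau\delta)$ equals $b^2$ if $R(x,c)\ge2b\tau$, and equals $-b^2$ if $g(x)\ne c$. Both expectations are therefore at most $4Me^{-b^2/2}+e^{-b^2}\le\beta$.

Now let $\ell(t)=e^{-t}$, and let the scheme be standard. Put $\lambda:=b/\tau$ and $J:=\{j:a\sigma_j\ge2b\tau\}$, and define
\[
G_c(z):=\lambda\min\big\{\rho^J_c(\hat H(z)),\,2b\tau\big\}-b^2,\qquad
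V:=\max_{j\in J}|\hat H_j(x+\tau\delta)-H_j(x)| .
\]
Every $j\in J$ has $\tau\le\sigma_j/2$, because $b\ge a$. So \eqref{eq:mgf} gives $\E\,e^{\lambda V}\le4Me^{b^2/2}$. If $R(x,c)\ge2b\tau$, then $\rho_c^J(H(x))\ge2b\tau$ since the scheme is standard, and hence $-G_c(x+\tau\delta)\le\lambda V-b^2$. If $g(x)\ne c$, then $G_c(x+\tau\delta)\le\lambda V-b^2$. Both expectations are therefore at most $e^{-b^2}\,\E\,e^{\lambda V}\le\beta$. \qed

\section{Proof of Theorem~\ref{thm:tight}}

All decision rules below depend only on signs, so the schemes are standard. We use $a\ge1$ and $\Phi^{-1}(2\Phi(2)-1)>1$.

\textbf{Part (a). }
Take the points $\{-1,1\}^M$ with labels $y=\prod_jx_j$. The components $q_j(z)=\one\{z_j>0\}$ with $\sigma_j=1$ have $H_j(x)=x_j$ on these points. The rule that outputs the product of the signs, and abstains if a score is zero, certifies radius $1$.

Suppose that the smoothed classifier of $f:\R^M\to\{-1,1\}$ at level $\sigma$ certifies $r>0$ at every point. Then $r\le a\sigma$. For uniform $X$ and $Z=X+\sigma\delta$, independence of the coordinates gives
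\[
2\Phi(r/\sigma)-1\le\E[Yf(Z)]\le\E\big|\E[Y\mid Z]\big|=\prod_j\E\big|\E[X_j\mid Z_j]\big|=\big(2\Phi(1/\sigma)-1\big)^M .
\]
The left side is the Gaussian measure of a symmetric strip, and the right side is that of a cube. The S-inequality \cite{latala} states that if a closed symmetric convex set has at least the Gaussian measure of a symmetric strip, then this remains true when both are dilated by a factor $t\ge1$. Taking $t=a\sigma/r$ yields
\[
e^{-4\eta}\le1-2\eta\le\big(1-2\Phi(-a/r)\big)^M\le e^{-2M\Phi(-a/r)} .
\]
Hence $\Phi(-a/r)\le2\eta/M$, which is the claim.

\textbf{Part (b). }
Give the point $0$ label $2$, and give the points $-1$, $1$ and $B$ label $1$. Use the components $q_1(z)=\one\{|z|>1/2\}$ with $\sigma_1=1/4$, and $q_2(z)=\one\{z>B/2\}$ with $\sigma_2=B/2$. Output $1$ if either score is positive, and $2$ otherwise. We have $H_1(\pm1)\ge1/4$, $H_1(0)\le-1/4$, $H_2(0)=-B/2$ and $H_2(B)=B/2$. So the scheme certifies at least $1/4$ at $-1,0,1$ and at least $B/2$ at $B$.

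Consider any $f$ and $\sigma$, and let $r$ be the smallest radius certified at $-1,0,1$. We may assume $r>0$, and validity of the certificate gives $r\le1/2$. We claim that $r\sigma\le3/8$. This is clear if $\sigma\le1/2$, so let $\sigma>1/2$. The function $p(x):=\PP(f(x+\sigma\delta)=1)$ satisfies $p''\le\sigma^{-2}\,\E(\delta^2-1)_+\le1/(2\sigma^2)$. Since $\Phi(t)-\frac12\ge t/3$ on $[0,1]$,
\[
\frac{4r}{3\sigma}\le4\Big(\Phi(r/\sigma)-\frac12\Big)\le p(1)+p(-1)-2p(0)\le\frac1{2\sigma^2},
\]
which proves the claim. The radius certified at $B$ is at most $a\sigma$. If the smoothed classifier attains a fraction $\kappa$ of the scheme's radius at all four points, then $(\kappa/4)(\kappa B/2)\le r\cdot a\sigma\le3a/8$. Hence $\kappa\le\sqrt{3a/B}$.

\textbf{Part (c). }
Give the points $0,1\in\R$ different labels. The two robust radii of any classifier sum to at most $1$. A threshold at $t\in(0,1)$, smoothed with $\sigma=1$, is correct at both points and certifies the radii $t$ and $1-t$.

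\textbf{Part (d). }
For $i=1,\dots,m$, place a heavy point $x_i:=5Bi$ with label $1$ and mass $1/m-1/m^2$, and a light point $x_i+1$ with label $2$ and mass $1/m^2$.

Scheme $0$ has one component: the indicator of being within $1/2$ of a light point, with $\sigma=1/4$. It outputs $2$ if the score is positive and $1$ otherwise. It is error-free and certifies at least $1/4$ at every data point. Scheme $i$ adds the component $\one\{|z-x_i|\le2B\}$ with $\sigma=B$. It outputs $1$ if the new score is positive and follows scheme $0$ otherwise. It certifies at least $B$ at $x_i$, and it errs only at $x_i+1$, which has mass $\varepsilon$.

If a classifier is correct at no light point, then it has robust radius $0$ on a set of mass $1/m=\sqrt\varepsilon$, and scheme $0$ proves the claim. If it is correct at $x_i+1$, then its robust radius at $x_i$ is at most $1$. The point $x_i$ has mass at least $\sqrt\varepsilon/2$, so scheme $i$ proves the claim. \qed

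\section{Discussion on general sampling certifiers}

We show here that the form of the certificate \eqref{eq:R} is forced by soundness. Fix noise levels $s_1,\dots,s_m$. A \emph{network} is a possibly randomized map $\varphi_i:\R^d\to\{1,\dots,N\}$, where $N\ge2$. A \emph{sampling certifier} is a randomized algorithm whose only access to the input $x$ and to the networks is through at most $n$ adaptive queries. Query $i$ returns $\varphi_i(x+s_i\delta)$ with fresh randomness. The algorithm then abstains or returns a label and a positive radius.

The certifier is \emph{sound} if, for every choice of networks, there is a classifier such that at each input the probability of returning a certificate that is false for this classifier is at most $0.1$.

\begin{proposition}\label{prop:general}
Let $\eta=1/(10nN)$. For every sound sampling certifier and every choice of networks, there is a scheme with $M\le m2^N$ components and the following property. If at $x$ the certifier returns $y$ with radius at least $r$, with probability at least $1/2$, then $R(x,y)\ge r$.
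\end{proposition}

For fixed $m$ and $N$, Theorem~\ref{thm:single} therefore shows that one smoothed classifier matches every such algorithm at any given radius, up to a factor $1-o(1)$ as $n\to\infty$.

\subsection{Proof of Proposition~\ref{prop:general}}

The law of the output depends only on the tuple $\mu=(\mu_1,\dots,\mu_m)$ of answer distributions. For a tuple of full support, let $h(\mu)$ be the vector with entries $s_i\Phi^{-1}(\mu_i(S))$, indexed by $i$ and the nonempty proper subsets $S$ of $\{1,\dots,N\}$. Say that such a tuple \emph{claims} $(c,r)$ if the certifier returns $c$ with radius at least $r>0$ with probability above $0.1$.

Suppose that $\mu$ claims $(c,r)$ and $\mu'$ claims $(c',r')$, where $c\ne c'$. Let $t:=\|h(\mu)-h(\mu')\|_\infty$. We show that $t\ge r+r'$. For every $i$ and $S$,
\[
\mu_i'(S)\le\Phi\big(\Phi^{-1}(\mu_i(S))+t/s_i\big).
\]
The right side is concave in $\mu_i(S)$, so the inequality extends to randomized tests. Choose points $x,x'$ at distance $t$. By the Neyman--Pearson lemma, the right side is the best power of a test of $\mathcal N(x,s_i^2I)$ against $\mathcal N(x',s_i^2I)$ at level $\mu_i(S)$.

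Blackwell's theorem for pairs of distributions \cite{blackwell} (see also \cite{gdp}) states that if one pair admits tests at least as powerful as those for a second pair at every level, then a Markov kernel maps the first pair to the second. Hence there are networks whose answer distributions are $\mu$ at $x$ and $\mu'$ at $x'$. By soundness, both claims are true for one classifier. The two balls are then disjoint, so $t\ge r+r'$.

We may therefore define $D:=c$ on the open $\ell_\infty$-ball of radius $r$ around $h(\mu)$ whenever $\mu$ claims $(c,r)$, and $D:=\bot$ elsewhere. Given the actual networks, let $\tilde\varphi_i$ replace the answer of $\varphi_i$ by a uniform symbol with probability $1/(10n)$. Use the components $q_{i,S}(z):=\PP(\tilde\varphi_i(z)\in S)$ with noise level $s_i$.

These components take values in $[\eta,1-\eta]$, so no clipping occurs. Thus $H(x)=h(\tilde\mu)$, where $\tilde\mu$ is the tuple of answer distributions of the modified networks at $x$. The modification changes the law of the output by at most $0.1$ in total variation. Under the hypothesis of the proposition, $\tilde\mu$ therefore claims $(y,r)$, and so $R(x,y)\ge r$. \qed

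\section{Related work}

\textbf{Adaptive noise. }
Input-dependent noise scales were proposed by \citet{alfarra} among others, and their limits were shown in \cite{smoothmix,sukenik}. The closest method to SmoothStop is the cascade of \citet{cascade}, who already move from large to small noise, use abstention, and stress calibration across levels. Their cascade stops on smoothed probabilities, whereas SmoothStop stops within each noise path. \citet{dual} select the level with a smoothed router, and \citet{ars} compose adaptive Gaussian steps under a fixed total budget. These works prove that their certificates are valid. They do not compare them with the best achievable certificates, which is our subject.

\textbf{Training smoothed classifiers. }
SmoothAdv \cite{salman}, MACER \cite{macer}, SmoothMix \cite{smoothmix} and confidence-aware training \cite{catrs} improve certified radii empirically. Theoretical studies \cite{gao,hidden,pal} analyze the accuracy lost through smoothing and noise augmentation. We know of no earlier objective with a sample-wise guarantee against all base classifiers and noise levels.

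\textbf{Sources of the techniques. }
The noise path \eqref{eq:path}, and the fact that only its least noisy inspected point matters, come from differential privacy \cite{brownian}. Stopping at a posterior threshold goes back to \citet{wald}. The comparison of convex functions of a smoothed indicator with those of a half-space is a known consequence of Borell's work \cite{borell,eldan}; Lemma~\ref{lem:key} applies it to a truncated exponential of the certified radius. Using a logarithmic objective to obtain outcome-by-outcome comparisons follows the idea of competitive optimality \cite{bell}.

\end{document}
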